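\documentclass[11pt]{article}

\usepackage[margin=1.02in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[hidelinks]{hyperref}

\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}{Question}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
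\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\Bias}{\operatorname{Bias}}
\newcommand{\Mass}{\operatorname{Mass}}
\newcommand{\SwapAgn}{\operatorname{SwapAgn}}
\newcommand{\SMC}{\operatorname{SMC}}
\newcommand{\Th}{\operatorname{Th}}
\newcommand{\Solve}{\mathsf{Solve}}
\newcommand{\Sketch}{\mathsf{Sketch}}
\newcommand{\Fit}{\mathsf{Fit}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}

\title{An ERM Oracle Suffices for Near-Optimal\\
Swap-Agnostic Learning and Swap Multicalibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In swap-agnostic learning, a predictor competes with a different hypothesis on
each of its level sets. For general classes, the known algorithms with optimal
rates either enumerate the class or assume an online learner for it. We show
that empirical risk minimization (ERM) is enough to come arbitrarily close to
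the optimal exponents.

Fix any $\gamma>0$, and let $d$ be the relevant VC dimension or
pseudo-dimension. We give polynomial-time algorithms with an ERM oracle that
reach swap-agnostic error $\eps$ from $\tO(d/\eps^{3/2+\gamma})$ samples for
Lipschitz proper losses, and from $\tO(d/\eps^{2+\gamma})$ samples for all
bounded proper losses at once. For swap multicalibration they use
$\tO(d/\eps^{3+\gamma})$ samples, where the best previous oracle-efficient
bound was $\tO(d/\eps^4)$. The exponents $3/2$, $2$ and $3$ are optimal even
with unlimited computation, and quasi-polynomially many oracle calls remove
$\gamma$.

These results follow from one theorem: Blackwell approachability problems over
i.i.d.\ data can be solved at nearly the second-order rate of exponential
weights, given only an oracle for the most violated test. The algorithm is
recursive. Each level reuses its own sample and passes only a short sketch of
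its state to the next level. From level to level the sketches get longer, and
the variances that multiply their lengths shrink at the same rate.
\end{abstract}

\tableofcontents

\section{Introduction}

For a binary class of finite VC dimension, agnostic learning has a simple
algorithmic theory. Minimizing the empirical risk gives the optimal rate, so
any method for fitting the class to data is also an optimal learner. This paper
asks whether fitting the class to data remains enough for the stronger
guarantees that come from the theory of calibration.

Swap-agnostic learning \citep{gopalan2023swap} is one such guarantee. A
randomized predictor $p$ outputs a value $v$ in a finite set $\Gamma$, and the
benchmark picks its hypothesis after seeing $v$:
\begin{equation}
  \SwapAgn_\cD(\ell,\cH)
  =\sup_{\phi:\Gamma\to\cH}\
  \E_{(X,Y)\sim\cD,\ v\sim p(X)}\big[\ell(v,Y)-\ell(\phi(v)(X),Y)\big].
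  \label{eq:swapagn}
\end{equation}
Its counterpart for auditing is swap multicalibration. For a class $\cH$ of
$\{-1,1\}$-valued auditors, the error is
\begin{equation}
  \SMC_\cD(\cH)
  =\sum_{v\in\Gamma}\sup_{h\in\cH}\big|\E[\,p(v\mid X)\,h(X)\,(Y-v)\,]\big|.
  \label{eq:smc}
\end{equation}

\citet{okoroafor2026fast} showed that $m$ samples give swap-agnostic error
$\tO((\log|\cH|/m)^{2/3})$ for a Lipschitz proper loss. The proof goes through
\emph{second-order multicalibration}, which bounds the bias of each test by a
small multiple of its squared size. The algorithm keeps a weight for every
hypothesis, and that paper leaves oracle efficiency open. In later work,
\citet{okoroafor2026erm} proved that swap multicalibration has sample
complexity $\widetilde\Theta(d/\eps^3)$. That upper bound takes time
exponential in the VC dimension $d$, and the accompanying oracle-efficient
algorithm uses $\tO(d/\eps^4)$ samples.

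The gap comes from the method. The optimal rates are proved by online-to-batch
conversion, and ERM does not give efficient online learning in general
\citep{hazan2016computational}. It does when the inputs are i.i.d., but the
inputs that reach one level set are chosen by a forecaster that keeps changing.
Boosting needs only ERM, but its many adaptive rounds either consume fresh data
or risk overfitting old data.

\begin{question}[Swap guarantees from ERM]
Can a learner that sees $\cH$ only through an ERM oracle approach the optimal
rates for swap-agnostic learning and swap multicalibration?
\end{question}

Many other algorithms in this area share the same design. Exponential weights
maintains a mixture of tests, the forecaster neutralizes that mixture, and the
forecasts are averaged. It is natural to ask about this design as a whole.

\begin{question}[Approachability from auditing]
On i.i.d.\ data, can exponential weights over a class of tests be replaced by
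an oracle that finds the most violated test, while keeping the second-order
rate?
\end{question}

The answer to both questions is yes, up to an arbitrarily small loss in the
exponent. With quasi-polynomial time, the loss is only polylogarithmic.

\subsection{Contributions}

Table~\ref{tab:results} lists the sample complexities. For fixed $\gamma$, each
algorithm makes $\tO(d)\cdot\eps^{-O(1/\gamma)}$ oracle calls. It returns an
explicit randomized predictor that needs no oracle at test time.

\begin{table}[ht]
\centering
\small
\begin{tabular}{llll}
\toprule
Goal & ERM oracle & Samples used here & Samples necessary\\
\midrule
One Lipschitz proper loss & for that loss & $\tO(d/\eps^{3/2+\gamma})$ & $\Omega(d/\eps^{3/2})$\\
All Lipschitz proper losses & classification & $\tO(d/\eps^{3/2+\gamma})$ & $\Omega(d/\eps^{3/2})$\\
All bounded proper losses & classification & $\tO(d/\eps^{2+\gamma})$ & $\Omega(d/\eps^{2})$\\
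Swap multicalibration & classification & $\tO(d/\eps^{3+\gamma})$ & $\Omega(d/\eps^{3})$\\
Brier loss, $K$ classes & least squares & $\tO(d/\eps^{(K+1)/2+\gamma})$ & $\Omega(d/\eps^{(K+1)/2})$\\
\bottomrule
\end{tabular}
\caption{Polynomial-time guarantees for fixed $\gamma>0$ and $K$. Here $d$ is
the dimension of the class over which the oracle optimizes. The third and
fourth lower bounds are due to \citet{okoroafor2026fast,okoroafor2026erm}. The
others are Proposition~\ref{prop:lower}.}
\label{tab:results}
\end{table}

\paragraph{A single proper loss.}
For a Lipschitz proper loss and a class of pseudo-dimension $d$, a recursion of
depth $L$ achieves
\[
  \SwapAgn_\cD(\ell,\cH)=\tO\big((d/m)^{\frac23(1-\frac1L)}\big)
\]
(Theorem~\ref{thm:single}). The class may be infinite and nonconvex. For the
squared loss, the oracle is weighted least squares over $\cH$.

\paragraph{Swap multicalibration and families of losses.}
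A weighted classification oracle gives swap multicalibration from
$\tO(d/\eps^{3+\gamma})$ samples (Theorem~\ref{thm:smc}). Thus no fixed power
of $1/\eps$ separates oracle-efficient learners from unrestricted ones. The
same oracle, applied to the thresholds of a real-valued class, handles whole
families of proper losses (Theorem~\ref{thm:families}). The fast rate holds for
all Lipschitz proper losses at once, and the bounded-loss rate holds for
hypotheses with infinite range. The corresponding results of
\citet{okoroafor2026fast} assume convex losses and a finite range,
respectively.

\paragraph{More than two outcomes.}
For the Brier loss on $K$ classes, the offline minimax rate is
$(d/m)^{2/(K+1)}$ up to logarithms, and a least-squares oracle approaches it in
the same way (Section~\ref{sec:multi}).

\paragraph{The general theorem.}
Consider any class of tests with payoffs $u_g$, masses $s_g\ge u_g^2$, and log
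growth function $D$. Suppose that the forecaster can neutralize each mixture of
tests up to an error $\beta$. Theorem~\ref{thm:main} produces a predictor with
\[
  \E u_g\le2\eta\,\E s_g+\beta+\tO\Big(\frac{(D/m)^{1-1/L}}{\eta}\Big)
  \qquad\text{for every test }g.
\]
Exponential weights would give $D/m$ in place of $(D/m)^{1-1/L}$. Apart from
its effect on $D$, the number of prediction values enters the bound only
logarithmically. This is the feature that swap guarantees need.

\subsection{Technical overview}

We first ignore the masses and aim for error $\eps$ from about $D/\eps^2$
samples. Approachability is a game in which one player picks a mixture of tests
and the forecaster responds. On a fixed sample, an ERM oracle solves this game
in polynomial time. The difficulty is generalization. Describing a mixture to
accuracy $\eps$ takes about $1/\eps^2$ tests, so a union bound over the
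responses costs $D/\eps^4$ samples.

Our starting point is that description length can be traded against variance.
An average of $k$ tests, which we call a sketch, has description length $kD$
and determines a mixture pointwise to within about $1/\sqrt k$. Two mixtures
with the same sketch therefore have payoffs that differ by about $1/\sqrt k$.
We can estimate this difference under $e^{QkD}$ predictors at once with error
\[
  \frac1{\sqrt k}\cdot\sqrt{\frac{QkD}{m}}=\sqrt{\frac{QD}{m}},
\]
which does not depend on $k$.

The algorithm has $L$ levels, each with its own sample. Level $j$ receives a
sketch of size $k=Q^{j-1}$. It must return one predictor that works against
\emph{every} mixture with that sketch. To do so, it plays the game on its
sample, restricted to mixtures near the sketch. Whenever it needs a response to
its current mixture, it sends a sketch of size $Qk$ to level $j+1$. That level
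starts from scratch on every call, so it has only $e^{QkD}$ possible answers.
This list of answers is independent of the sample of level $j$, and the
estimate above applies however long level $j$ runs. At the last level the
sketch is accurate enough that a direct response works.

Fast rates need the sketch error to scale with the mass. We get this from a
median of averages (Lemma~\ref{lem:sketch}). Each level then minimizes an
exponential loss, whose curvature pays for the variance of its own iterates
(Lemma~\ref{lem:empirical}). Finally, the iterates are constrained only on the
sample, so we bound their deviations off the sample at every scale
(Lemma~\ref{lem:transfer}).

\subsection{Relation to prior work}

Multicalibration was introduced by \citet{hebertjohnson2018}, whose boosting
algorithm is oracle-efficient. \citet{globusharris2023} give a version based on
regression. Its optimal sample complexity was found by
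\citet{collina2026sample} through an online algorithm that enumerates the
class. The reductions of \citet{garg2024oracle}, \citet{hu2025efficient} and
\citet{farina2026} avoid enumeration by assuming an online learner, and
\citet{luo2025improved} treat linear classes. Classes of finite VC dimension
need not have any online learner.

The two closest works are by \citet{okoroafor2026fast,okoroafor2026erm}. From
the first we take second-order multicalibration, the grid response, and the
cancellation of bias against the drift of a proper loss. The second obtains
ordinary multicalibration from $\tO(d/\eps^3)$ samples with an ERM oracle,
using online learners for i.i.d.\ inputs. For the swap version it runs one such
learner per prediction value and loses a factor $1/\eps$. One could instead
treat the inputs in a level set as smoothed, but known oracle-efficient bounds
depend polynomially on the smoothness parameter
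\citep{haghtalab2022oracle,voitovych2026}. We use neither kind of learner.

Our summation over thresholds follows \citet{hu2024predict} and
\citet{okoroafor2026fast}. \citet{liu2026mixable} use a related second-order
argument to get non-swap regret $\tO(T^{1/3})$ for all mixable proper losses.
They also show that sublinear online regret for all bounded proper losses is
impossible without a restriction such as finite range.

Several of our tools are standard. Description length is a known way to control
data reuse \citep{dwork2015}. Sparsifying a mixture is the basis of margin
bounds \citep{schapire1998}, and boosted medians give compression schemes for
regression \citep{hanneke2019}. We also use offset symmetrization
\citep{liang2015} and gradient descent with oracle-based approximate
projections \citep{zinkevich2003,kakade2009}. In spirit, the recursion is close
to the recursive width reduction of \citet{peng2024} and the memory-saving
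recursion of \citet{blanchard2023}. The new ingredient is the nesting of
sketches so that description length and variance cancel at every level.

\section{Preliminaries}

\subsection{Predictors and oracles}

Examples $z=(x,y)\in\cZ=\cX\times\cY$ are drawn i.i.d.\ from $\cD$. A predictor
$p$ maps each $x$ to a distribution $p(\cdot\mid x)$ on a finite set $\Gamma$.
For $f:\cZ\times\Gamma\to\R$ and a sample $S=(z_1,\ldots,z_n)$, write
\[
  P_pf=\E_{z\sim\cD}\sum_{v\in\Gamma}p(v\mid x)f(z,v),
  \qquad
  P_p^Sf=\frac1n\sum_{i=1}^n\sum_{v\in\Gamma}p(v\mid x_i)f(z_i,v).
\]
Both are linear in $p$. We write $\Gamma_N=\{0,1/N,\ldots,1\}$. The letter $C$
denotes an absolute constant that may change between uses. We assume the usual
measurability conditions on function classes.

An oracle is a fixed function of its query. It may break ties by any rule, but
it has no memory of earlier queries. Running times count real arithmetic
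operations and evaluations of functions that the oracle has returned.

\subsection{Proper losses}

For $\ell:[0,1]\times\{0,1\}\to\R$, let
$\Delta_\ell(q)=\ell(q,1)-\ell(q,0)$. Extend $\ell$ to real labels by
$\ell(q,y)=\ell(q,0)+y\Delta_\ell(q)$. The loss is \emph{proper} if its drift
$B_\ell(v,q)=\ell(q,v)-\ell(v,v)$ is nonnegative for all $v,q\in[0,1]$. It is
\emph{$1$-Lipschitz} if $\ell(\cdot,0)$ and $\ell(\cdot,1)$ are. Since $\ell$
is affine in the label,
\begin{equation}
  \ell(v,y)-\ell(q,y)
  =(y-v)\big(\Delta_\ell(v)-\Delta_\ell(q)\big)-B_\ell(v,q)
  \qquad\text{for all }y\in\R.
  \label{eq:identity}
\end{equation}
For $t\in[0,1]$ and $\sigma\in\{-1,1\}$, let $\Th_{t,\sigma}(q)$ equal $1$,
$\sigma$ or $-1$ according as $q<t$, $q=t$ or $q>t$. We use two known facts.

\begin{lemma}[{\citealp[Lemmas 4.2 and 5.1 and Remark 5.4]{okoroafor2026fast}}]
\label{lem:proper}
Let $\ell$ be a bounded proper loss.
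\begin{enumerate}[label=(\roman*)]
\item If $\ell$ is $1$-Lipschitz, then
$(\Delta_\ell(v)-\Delta_\ell(q))^2\le4B_\ell(v,q)$.
\item Up to a term that depends only on $y$,
$\ell(q,y)=\int(y-t)\Th_{t,\sigma}(q)\,d\pi_\ell(t,\sigma)$ for a nonnegative
measure $\pi_\ell$ whose $t$-marginal is $-\frac12d\Delta_\ell$. This marginal
has mass at most $2$ if $|\ell|\le1$, and density at most $1$ if $\ell$ is
$1$-Lipschitz.
\end{enumerate}
\end{lemma}

The representation in (ii) goes back to \citet{li2022} and
\citet{kleinberg2023}.

\subsection{An offset uniform bound}

Our concentration arguments rest on the inequality
\begin{equation}
  \cosh(\alpha-\alpha')\le e^{(\alpha-\alpha')^2/2}\le e^{\alpha^2+\alpha'^2}.
  \label{eq:cosh}
\end{equation}

\begin{lemma}[Offset uniform bound]
\label{lem:offset}
Let $\cF$ be a uniformly bounded class of functions on $\cZ$ with at most
$e^{D'}$ restrictions to any $2n$ points. Let $\zeta>0$, and let $S$ consist of
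$n$ i.i.d.\ examples. With probability at least $1-\delta'$, every $f\in\cF$
satisfies
\[
  \E_\cD[f-\zeta f^2]\le\E_S[f+\zeta f^2]+\frac{D'+\log(1/\delta')}{\zeta n}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:offset}]
Let $\Xi=\sup_f\{\E_\cD[f-\zeta f^2]-\E_S[f+\zeta f^2]\}$, and draw an
independent sample $z_1',\ldots,z_n'$. By Jensen's inequality,
\[
  \E e^{\zeta n\Xi}\le\E\sup_f\prod_{i=1}^n
  \exp\Big(\zeta\big(f(z_i')-f(z_i)\big)-\zeta^2\big(f(z_i')^2+f(z_i)^2\big)\Big).
\]
Exchanging each pair $z_i,z_i'$ independently with probability $1/2$ preserves
the joint law. Condition on the $2n$ points and bound the supremum by the sum
over restrictions. By \eqref{eq:cosh}, each term has mean at most $1$ over the
exchanges. Hence $\E e^{\zeta n\Xi}\le e^{D'}$, and Markov's inequality
finishes the proof.
\end{proof}

\section{Second-Order Approachability with an ERM Oracle}
\label{sec:engine}

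This section proves the general theorem. Section~\ref{sec:algorithm} gives the
algorithm and its guarantee on the sample, Section~\ref{sec:transfer} moves
that guarantee to the distribution, and Section~\ref{sec:assemble} combines the
levels. Losses and calibration play no role until Section~\ref{sec:somc}.

A \emph{test system} is a set $\cG$ together with a payoff $u_g$ and a mass
$s_g$ for each $g\in\cG$. Both are functions on $\cZ\times\Gamma$, and they
satisfy $u_g^2\le s_g\le1$. For an offset $a\in[0,1]$, let
\[
  U_g^a=u_g-a\,s_g.
\]
Then $U_g^a\in[-2,1]$ and $(U_g^a)^2\le4s_g$. A \emph{mixture} is a finitely
supported distribution $\mu$ on $\cG$, and $u_\mu,s_\mu,U^a_\mu$ denote
averages over $\mu$. Fix $\eta\in(0,1/2]$ and $\rho,\beta\ge0$. We assume the
following.

\begin{enumerate}[label=(A\arabic*)]
\item \emph{Growth.} For every set $S$ of at most $2m$ examples, the pairs
$(u_g,s_g)$ have at most $e^D$ restrictions to $S\times\Gamma$.
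\item \emph{Oracle.} Given $a\in[\eta,2\eta]$ and a finitely supported
distribution $q$ on $\cZ\times\Gamma$, the oracle returns a test $g$ that
maximizes $\E_qU_g^a$ to within $\rho$.
\item \emph{Response.} A known rule maps each mixture $\nu$ to a predictor
$\psi_\nu$ with $P_{\psi_\nu}U_\nu^\eta\le\beta$.
\end{enumerate}
Assumption (A3) is the halfspace condition of \citet{blackwell1956}.

\begin{theorem}[Oracle-efficient second-order approachability]
\label{thm:main}
Assume (A1)--(A3) with $D\ge\max\{1,\log(1/\delta)\}$, and put
$\Lambda=\log(em|\Gamma|)$. For every integer $L\ge1$, there is a deterministic
algorithm that takes $m$ i.i.d.\ examples and returns a predictor $p$ such
that, with probability at least $1-\delta$, every $g\in\cG$ satisfies
\begin{equation}
  \boxed{P_pu_g\le2\eta\,P_ps_g+\beta+L\rho
  +\frac{CL^3\Lambda^2}{\eta}\Big(\frac Dm\Big)^{1-1/L}.}
  \label{eq:main}
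\end{equation}
It makes $O\big(m\Lambda\,(17|\Gamma|m^2/D^2)^{L+2}\big)$ oracle calls. Its
remaining work, including the number of evaluations of responses, is
polynomial in this quantity.
\end{theorem}

If $D>m$ or $L>m$, every predictor satisfies \eqref{eq:main}. We assume
$D,L\le m$ from now on.

\subsection{Algorithm}
\label{sec:algorithm}

Take disjoint subsamples $S_1,\ldots,S_L$ of size $n=\lfloor m/L\rfloor$, and
set
\[
  \theta=\frac\eta{14L},\qquad
  Q=\Big(\frac mD\Big)^{1/L},\qquad
  \kappa=\frac Dm,\qquad
  T=\Big\lceil\frac{16|\Gamma|}{\kappa^2}\Big\rceil.
\]
Level $j$ has precision $\lambda_j$ and offset $a_j$, given by
\[
  \lambda_j=\frac\theta4\,Q^{j-1},\qquad a_j=2\eta-(14j-7)\theta.
\]
The intervals $[a_j-7\theta,a_j+7\theta]$ tile $[\eta,2\eta]$:
\begin{equation}
  a_1+7\theta=2\eta,\qquad a_j-7\theta=a_{j+1}+7\theta,\qquad a_L-7\theta=\eta.
  \label{eq:tile}
\end{equation}
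Level $j$ works with vectors indexed by $I_j=S_j\times\Gamma$, where repeated
examples are counted separately. Thus $|I_j|=M:=n|\Gamma|$. We identify a
function with its restriction to $I_j$. Inequalities and exponentials of
vectors are coordinatewise, and $\|\cdot\|$ is the Euclidean norm.

\begin{definition}[Sketch]
A vector $c\in\R^{I_j}$ \emph{sketches} a mixture $\mu$ at level $j$ if
\[
  \lambda_j\,(c-U_\mu^{a_j})^2\le\theta\,s_\mu\qquad\text{on }I_j.
\]
\end{definition}

Since $\lambda_1=\theta/4$, the zero vector sketches every test at level $1$.
The output of the learner is $\Solve_1(0)$, where $\Solve_j$ is
Algorithm~\ref{alg:solve}. Its two subroutines are defined next.

\begin{algorithm}[ht]
\caption{$\Solve_j(c)$: one predictor for all mixtures sketched by $c$}
\label{alg:solve}
\begin{algorithmic}[1]
\Require A vector $c\in\R^{I_j}$ that sketches at least one mixture at level $j$
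\State $\cB\gets\{w\in[-2,1]^{I_j}:e^{2\lambda_j(c-w)}\le2\}$ and $w'\gets0$
\For{$t=1,\ldots,T$}
  \State $(w_t,\nu_t)\gets\Fit_j(\cB,w')$
  \If{$j<L$}
    \State $p_t\gets\Solve_{j+1}(\Sketch_{j+1}(\nu_t))$
    \Comment{no state is kept between calls}
  \Else
    \State $p_t\gets\psi_{\nu_t}$
  \EndIf
  \State Define $f_t(w)=\frac1{2\lambda_j}P_{p_t}^{S_j}e^{2\lambda_j(c-w)}$
  \State $w'\gets w_t-\frac{\kappa n}4\nabla f_t(w_t)$
\EndFor
\State \Return $\frac1T\sum_{t=1}^Tp_t$
\end{algorithmic}
\end{algorithm}

\paragraph{Sketching a mixture.}

\begin{lemma}[Short sketches]
\label{lem:sketch}
There is a deterministic polynomial-time procedure $\Sketch_j$ that maps each
mixture $\nu$ to a vector that sketches $\nu$ at level $j$. The set $\cC_j$ of
its possible outputs depends on the data only through $S_j$, and
\[
  \log|\cC_j|\le180\,D\Lambda\lambda_j/\theta.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
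Write $U=U^{a_j}$. Let $k=\lceil16\lambda_j/\theta\rceil\le20\lambda_j/\theta$,
and let $R\le9\Lambda$ be the least odd integer greater than $9\log M$. We
choose $R$ blocks of $k$ tests from the support of $\nu$. The output is the
coordinatewise median of the $R$ block averages of $U$. It is determined by the
restrictions of $kR$ tests to $I_j$, so (A1) gives $\log|\cC_j|\le DkR$.

At a coordinate where $s_\nu=0$, every test in the support has $U_g=0$, and the
median is exact. Give each other coordinate weight $1$. To choose a block, let
$q$ be the normalized weights. For $k$ independent draws from $\nu$, the block
average $\bar U$ has variance at most $4s_\nu/k$. Hence some block satisfies
\[
  \E_q\big[(\bar U-U_\nu)^2/s_\nu\big]\le4/k,
\]
and the method of conditional expectations finds one. Call a coordinate bad for
this block if $(\bar U-U_\nu)^2>16s_\nu/k$ there. The bad coordinates have
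$q$-mass at most $1/4$. Double their weights and choose the next block.

The final total weight is at most $M(5/4)^R<2^{R/2}$. So each coordinate is bad
for fewer than half of the blocks. The median $c$ therefore satisfies
$(c-U_\nu)^2\le16s_\nu/k\le\theta s_\nu/\lambda_j$.
\end{proof}

\paragraph{Projecting with the oracle.}

\begin{lemma}[Approximate projection]
\label{lem:fit}
Let $\cB\subseteq[-2,1]^{I_j}$ be a closed box. Call $w^*\in\cB$ a target if
$w^*=U_\mu^{a_j-\theta}$ for some mixture $\mu$, and suppose that a target
exists. There is a deterministic procedure $\Fit_j(\cB,w')$ that makes
$O(M\Lambda/\kappa^4)$ oracle calls, all supported on $I_j$, and returns
$w\in\cB$ and a mixture $\nu$ with
\[
  U_\nu^{a_j-\theta}\ge w-\rho-2\kappa
  \qquad\text{and}\qquad
  \|w-w^*\|\le\|w'-w^*\|\ \text{ for every target }w^*.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
Write $U=U^{a_j-\theta}$, and let $w$ be the projection of $w'$ onto $\cB$. Run
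exponential weights over the $M$ coordinates for
$R=\lceil18\Lambda/\kappa^2\rceil$ rounds. In round $r$, pass the current
distribution $q_r$ to the oracle, receive $g_r$, and use the loss vector
$U_{g_r}-w\in[-3,3]^{I_j}$.

Suppose that $\langle q_r,w-U_{g_r}\rangle>\rho+\kappa$ in some round. By (A2),
$\langle q_r,w-w^*\rangle>\kappa$ for every target. Since $\|q_r\|\le1$,
\[
  \|w-\kappa q_r-w^*\|^2\le\|w-w^*\|^2-\kappa^2.
\]
Replace $w$ by the projection of $w-\kappa q_r$ onto $\cB$ and restart.
Projection does not increase the distance to any target. The squared distance
starts at $9M$ or less, so there are at most $9M/\kappa^2$ restarts.

When a run finishes without a restart, let $\nu$ be uniform on
$g_1,\ldots,g_R$. The average regret of exponential weights is at most
$6\sqrt{\log M/(2R)}\le\kappa$ \citep[Theorem 2.2]{cesabianchi2006}. Hence
every coordinate of $U_\nu-w$ is at least $-\rho-2\kappa$.
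\end{proof}

\paragraph{The guarantee on the sample.}

Fix a level $j$, and drop the subscript from $S_j,I_j,\lambda_j,a_j$ until the
end of Section~\ref{sec:transfer}. For mixtures $\mu,\nu$ and
$i\in\{1,\ldots,7\}$, define the \emph{advantage} of $\mu$ over $\nu$ by
\begin{equation}
  W^{(i)}_{\mu,\nu}=U_\mu^{a+i\theta}-U_\nu^{a-i\theta}-\rho-2\kappa.
  \label{eq:W}
\end{equation}
Raising $i$ by one lowers the advantage by $\theta(s_\mu+s_\nu)$. We control
$W^{(1)}$ on the sample, and then give up six such units to pass to the
distribution.

\begin{lemma}[Empirical guarantee]
\label{lem:empirical}
If $c$ sketches $\mu$ at level $j$, then the run of $\Solve_j(c)$ satisfies
\[
  \lambda W^{(1)}_{\mu,\nu_t}\le1\ \text{ on }I\text{ for every }t,
  \qquad
  \frac1T\sum_{t=1}^T
  \frac{P_{p_t}^S\exp\big(\lambda W^{(1)}_{\mu,\nu_t}\big)-1}{\lambda}\le\kappa.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:empirical}]
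Put $w^*=U_\mu^{a-\theta}$. The definition of a sketch and the bound
$\cosh\alpha\le e^{\alpha^2/2}$ give
\begin{equation}
  e^{2\lambda(c-w^*)}+e^{2\lambda(U_\mu^{a+\theta}-c)}
  =2e^{-2\lambda\theta s_\mu}\cosh\big(2\lambda(c-U_\mu^a)\big)\le2.
  \label{eq:two-exp}
\end{equation}
In particular $w^*\in\cB$, so Lemma~\ref{lem:fit} applies. It gives
$W^{(1)}_{\mu,\nu_t}\le U_\mu^{a+\theta}-w_t$. By the AM--GM inequality and
\eqref{eq:two-exp},
\begin{equation}
  2\exp\big(\lambda W^{(1)}_{\mu,\nu_t}\big)
  \le e^{2\lambda(U_\mu^{a+\theta}-c)}+e^{2\lambda(c-w_t)}
  \le2+e^{2\lambda(c-w_t)}-e^{2\lambda(c-w^*)}.
  \label{eq:amgm}
\end{equation}
The right side is at most $4$ because $w_t\in\cB$. This proves the first claim.

By \eqref{eq:amgm}, the $t$-th summand in the second claim is at most
$f_t(w_t)-f_t(w^*)$. The function $f_t$ is convex. Its partial derivative at
$w_t$ in coordinate $(z,v)$ has absolute value at most $2p_t(v\mid x)/n$, so
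$\|\nabla f_t(w_t)\|^2\le4/n$. The gradient step therefore produces a point
$w'$ with
\[
  \|w'-w^*\|^2\le\|w_t-w^*\|^2
  -\frac{\kappa n}2\big(f_t(w_t)-f_t(w^*)\big)+\frac{\kappa^2n}4.
\]
The next call to $\Fit_j$ does not increase this distance. Summing over $t$ and
using $\|w_1-w^*\|^2\le\|w^*\|^2\le4n|\Gamma|$ gives
\[
  \frac1T\sum_t\big(f_t(w_t)-f_t(w^*)\big)
  \le\frac{8|\Gamma|}{\kappa T}+\frac\kappa2\le\kappa.\qedhere
\]
\end{proof}

\subsection{Transfer to the distribution}
\label{sec:transfer}

In the next lemma, the complexity of the predictors is divided by the precision
$\lambda$. The remaining error does not depend on $\lambda$.

\begin{lemma}[Transfer]
\label{lem:transfer}
Let $\Pi$ be a finite nonempty set of predictors fixed independently of $S$,
and let $\eps_0=CD\Lambda^2/(\theta n)$. With probability at least
$1-\delta/L$, all mixtures $\mu,\nu$ with $\lambda W^{(1)}_{\mu,\nu}\le1$ on
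$I$ satisfy
\begin{align}
  P_pW^{(7)}_{\mu,\nu}&\le\frac1\lambda+\eps_0
  &&\text{for every predictor }p,
  \label{eq:transfer-all}\\
  P_pW^{(7)}_{\mu,\nu}
  &\le\frac{P_p^S\exp\big(\lambda W^{(1)}_{\mu,\nu}\big)-1}\lambda
  +\frac{12\log|\Pi|}{\lambda n}+\eps_0
  &&\text{for every }p\in\Pi.
  \label{eq:transfer-pi}
\end{align}
\end{lemma}

The proof replaces $(\mu,\nu)$ by sparse pairs. A \emph{$k$-pair} is a pair
$\tau=(\hat\mu,\hat\nu)$ of mixtures, each uniform on a list of $k$ tests. A
\emph{random $k$-pair} for $(\mu,\nu)$ is obtained by drawing the two lists
i.i.d.\ from $\mu$ and $\nu$.

\begin{lemma}[Sparsification]
\label{lem:sparse}
Let $\tau$ be a random $k$-pair for $(\mu,\nu)$, let $i\in\{2,4,6\}$, and let
$0<\omega\le\theta k/8$. At every point of $\cZ\times\Gamma$,
\[
  \E_\tau\exp\Big(\omega\big(W^{(i+1)}_\tau-W^{(i-1)}_{\mu,\nu}\big)\Big)\le1,
  \qquad
  \E_\tau\exp\Big(\omega\big(W^{(i+1)}_{\mu,\nu}-W^{(i-1)}_\tau\big)\Big)\le1.
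\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
Both expectations factor over the $k$ draws. So it is enough to treat $k=1$ and
$\omega\le\theta/8$. For one draw $(g,g')$, put
$V=U_g^{a+i\theta}-U_{g'}^{a-i\theta}$ and $\Sigma=s_g+s_{g'}$. Then
$V^2\le8\Sigma$, so $\omega^2V^2\le\omega\theta\Sigma$. The two differences in
the statement are $\pm(V-\E V)-\theta(\Sigma+\E\Sigma)$. Let $V'$ be an
independent copy of $V$. By Jensen's inequality, each expectation is at most
\[
  \E\exp\big(\pm\omega(V-V')-\omega^2(V^2+V'^2)\big).
\]
This is at most $1$ by symmetry and \eqref{eq:cosh}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
We apply Lemma~\ref{lem:offset} at most $3\Lambda$ times, each time with
$\delta'=\delta/(3L\Lambda)$, and work on the event that all applications
succeed. Note that $\log(1/\delta')\le3D\Lambda$. None of the classes involved
depends on $\mu$ or $\nu$. Fix $\mu,\nu$ as in the statement, abbreviate
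$W^{(i)}=W^{(i)}_{\mu,\nu}$, and define the overshoot
\[
  G(z)=\max_{v\in\Gamma}\big(W^{(5)}(z,v)-1/\lambda\big)_+\in[0,3].
\]

\emph{Step 1: the overshoot has small mean.}
Let $r$ range over the scales $2^{-i}$ with $0\le i\le\lceil\log_2n\rceil$.
There are at most $2\Lambda$ of them. Put
$k_r=\lceil16\Lambda/(\theta r)\rceil$, and for each $k_r$-pair $\tau$ let
\[
  A_\tau=\{z:\max_vW^{(3)}_\tau(z,v)>1/\lambda+r\}.
\]
By (A1), the indicators of these sets have at most $e^{2k_rD}$ restrictions to
$2n$ points. Lemma~\ref{lem:offset} with $\zeta=1/2$ shows that every $A_\tau$
that misses $S$ has
\begin{equation}
  \cD(A_\tau)\le\frac{8k_rD+4\log(1/\delta')}n\le\frac{CD\Lambda}{\theta rn}.
  \label{eq:net}
\end{equation}

Now let $\tau$ be a random $k_r$-pair for $(\mu,\nu)$. Apply
Lemma~\ref{lem:sparse} with $\omega=2\Lambda/r$, and then Markov's inequality.
At each point $(z,v)$, each of the events
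\[
  W^{(3)}_\tau>W^{(1)}+r
  \qquad\text{and}\qquad
  W^{(5)}>W^{(3)}_\tau+r
\]
has probability at most $e^{-2\Lambda}$. Since $W^{(1)}\le1/\lambda$ on $I$,
the set $A_\tau$ meets $S$ with probability at most $Me^{-2\Lambda}\le e^{-2}$.
Let $A'_\tau$ be the set of $z$ at which the second event occurs for some $v$.
Then $\E_\tau\cD(A'_\tau)\le|\Gamma|e^{-2\Lambda}\le e^{-2}/n$. Hence there is
a $\tau$ for which $A_\tau$ misses $S$ and $\cD(A'_\tau)\le1/n$. Because
$\{G>2r\}\subseteq A_\tau\cup A'_\tau$, \eqref{eq:net} gives
$\cD(G>2r)\le CD\Lambda/(\theta rn)$. Summing over the scales,
\begin{equation}
  \E G\le\frac2n+\sum_r4r\,\cD(G>2r)\le\frac{CD\Lambda^2}{\theta n}.
  \label{eq:overshoot}
\end{equation}
Since $W^{(7)}\le W^{(5)}\le1/\lambda+G$, this proves \eqref{eq:transfer-all}.

\emph{Step 2: a uniform bound for sparse pairs.}
Let $k=\lceil8\lambda\Lambda/\theta\rceil$ and $\varphi(\xi)=2(e^{\xi/2}-1)$.
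For $\xi\le2$,
\begin{equation}
  \xi\le\varphi(\xi)-\frac{\varphi(\xi)^2}{12},
  \qquad
  \varphi(\xi)+\frac{\varphi(\xi)^2}{12}\le e^\xi-1.
  \label{eq:phi}
\end{equation}
The first inequality is an equality at $0$. The difference of its two sides has
derivative $\varphi(4-\varphi)/12$, which has the sign of $\xi$ because
$\varphi(2)<4$. The second inequality follows from
$e^\xi-1=\varphi+\varphi^2/4$.

For a $k$-pair $\tau$ and $p\in\Pi$, put
\[
  \xi_\tau=\min\{\lambda W^{(7)}_\tau,2\},
  \qquad
  F_{p,\tau}(z)=\sum_vp(v\mid x)\,\varphi(\xi_\tau(z,v)).
\]
The functions $F_{p,\tau}$ have at most $|\Pi|e^{2kD}$ restrictions to $2n$
points. By Jensen's inequality,
$F_{p,\tau}^2\le\sum_vp(v\mid x)\varphi(\xi_\tau)^2$. Applying
Lemma~\ref{lem:offset} with $\zeta=1/12$ and using \eqref{eq:phi} on both sides
gives, for all $p\in\Pi$ and all $k$-pairs $\tau$,
\begin{equation}
  P_p\xi_\tau\le P_p^S\exp\big(\lambda W^{(7)}_\tau\big)-1
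  +\frac{12\big(\log|\Pi|+2kD+\log(1/\delta')\big)}n.
  \label{eq:sparse-uniform}
\end{equation}

\emph{Step 3: averaging.}
Average \eqref{eq:sparse-uniform} over a random $k$-pair for $(\mu,\nu)$. On
the right, Lemma~\ref{lem:sparse} with $\omega=\lambda$ gives
\[
  \E_\tau\exp\big(\lambda W^{(7)}_\tau\big)
  \le\exp\big(\lambda W^{(5)}\big)\le\exp\big(\lambda W^{(1)}\big).
\]
On the left, $\E_\tau W^{(7)}_\tau=W^{(7)}$, so only the truncation must be
paid for. Using $\alpha_+\le e^{\Lambda\alpha}$,
\[
  \big(\lambda W^{(7)}_\tau-2\big)_+
  \le\lambda G+\Big(\lambda\big(W^{(7)}_\tau-W^{(5)}\big)-1\Big)_+
  \le\lambda G+e^{-\Lambda}\exp\Big(\lambda\Lambda\big(W^{(7)}_\tau-W^{(5)}\big)\Big).
\]
By Lemma~\ref{lem:sparse} with $\omega=\lambda\Lambda$, the last term has mean
at most $e^{-\Lambda}\le1/n$. Therefore
\[
  \lambda P_pW^{(7)}
  \le P_p^S\exp\big(\lambda W^{(1)}\big)-1+\lambda\E G
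  +\frac{1+12\big(\log|\Pi|+2kD+3D\Lambda\big)}n.
\]
Divide by $\lambda$, and use \eqref{eq:overshoot}, $1/\lambda\le4/\theta$ and
$k/\lambda\le12\Lambda/\theta$. This proves \eqref{eq:transfer-pi}.
\end{proof}

\subsection{Completing the proof}
\label{sec:assemble}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $j<L$, let
\[
  \Pi_j=\{\Solve_{j+1}(c):c\in\cC_{j+1}\}.
\]
The set $\cC_{j+1}$ depends only on $S_{j+1}$. The procedure $\Solve_{j+1}$ is
deterministic and reads only its argument and $S_{j+1},\ldots,S_L$. Hence
$\Pi_j$ is independent of $S_j$. It contains every predictor $p_t$ that level
$j$ can receive. By Lemma~\ref{lem:sketch},
\begin{equation}
  \frac{\log|\Pi_j|}{\lambda_jn}
  \le\frac{180D\Lambda}{\theta n}\cdot\frac{\lambda_{j+1}}{\lambda_j}
  =\frac{180QD\Lambda}{\theta n}.
  \label{eq:cancel}
\end{equation}
Apply Lemma~\ref{lem:transfer} at each level $j$ with $\Pi=\Pi_j$, conditionally
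on the later samples. At level $L$, take any singleton for $\Pi$. With
probability at least $1-\delta$, all $L$ conclusions hold. Assume that they do.

Suppose that $c$ sketches $\mu$ at level $j$, and consider the run of
$\Solve_j(c)$. We claim that
\begin{equation}
  \frac1T\sum_tP_{p_t}W^{(7)}_{\mu,\nu_t}+2\kappa
  \le\eps_1:=\frac{CL\Lambda^2}{\theta}\Big(\frac Dm\Big)^{1-1/L}.
  \label{eq:level}
\end{equation}
Here we use $n\ge m/(2L)$ and $\kappa\le QD/m=(D/m)^{1-1/L}$. For $j<L$, the
claim follows from Lemma~\ref{lem:empirical}, \eqref{eq:transfer-pi} and
\eqref{eq:cancel}. For $j=L$, it follows from Lemma~\ref{lem:empirical},
\eqref{eq:transfer-all} and $1/\lambda_L=(4/\theta)(D/m)^{1-1/L}$.
Lemma~\ref{lem:transfer} is uniform over mixtures, so $c$, $\mu$ and $\nu_t$
may depend on all of the data.

We now show by downward induction on $j$ that, whenever $c$ sketches $\mu$ at
level $j$, the predictor $p=\Solve_j(c)$ satisfies
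\begin{equation}
  P_pU_\mu^{a_j+7\theta}\le\beta+(L-j+1)(\rho+\eps_1).
  \label{eq:induction}
\end{equation}
By \eqref{eq:W} and \eqref{eq:level},
\[
  P_pU_\mu^{a_j+7\theta}
  \le\frac1T\sum_tP_{p_t}U_{\nu_t}^{a_j-7\theta}+\rho+\eps_1.
\]
If $j=L$, each summand is at most $\beta$, by \eqref{eq:tile} and (A3). If
$j<L$, then $p_t$ is the output of $\Solve_{j+1}$ on a sketch of $\nu_t$. By
\eqref{eq:tile} and the induction hypothesis, each summand is at most
$\beta+(L-j)(\rho+\eps_1)$. This proves \eqref{eq:induction}. Taking $j=1$,
$c=0$ and $\mu$ a single test gives \eqref{eq:main}.

The recursion calls $\Fit$ at most $2T^L$ times, and $T\le17|\Gamma|m^2/D^2$.
Each call makes $O(m|\Gamma|\Lambda\,m^4/D^4)$ oracle queries, which gives the
stated count. Every predictor that arises is an average of at most $T^L$
responses, each to a mixture of $O(\Lambda m^2/D^2)$ tests. The remaining work
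is therefore polynomial in the same quantity.
\end{proof}

\subsection{Second-order multicalibration}
\label{sec:somc}

For calibration tests, (A3) holds for every distribution. The following
response is the one used by \citet[Lemma 3.4]{okoroafor2026fast}.

\begin{lemma}[Grid response]
\label{lem:response}
Let $\Gamma=\Gamma_N$ and $\cY\subseteq[0,1]$. Suppose that
$u_g(z,v)=(y-v)F_g(x,v)$ with $F_g^2\le s_g$. Then (A3) holds with
$\beta=1/(4\eta N^2)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:response}]
Fix $x$ and let $F(v)=\E_{g\sim\nu}F_g(x,v)$, so that $F^2\le s_\nu$. If
$F(0)\le0$, predict $0$. Otherwise, if $F(1)\ge0$, predict $1$. In both cases
$(y-v)F(v)\le0$. In the remaining case there are adjacent grid points
$v_0<v_1$ with $F(v_0)>0\ge F(v_1)$. Randomize between them so that
$\E F(v)=0$. Then, for every $y$,
\[
  \E(y-v)F(v)=\E(v_0-v)F(v)\le\frac{\E|F(v)|}N
  \le\eta\,\E F(v)^2+\frac1{4\eta N^2}.\qedhere
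\]
\end{proof}

For a test $g:\cX\times\Gamma_N\to[-1,1]$, let $\Bias_\cD(g)=P_p[(y-v)g]$ and
$\Mass_\cD(g)=P_p[g^2]$. Take $u_g=(y-v)g$ and $s_g=g^2$. Maximizing
$\E_qU_g^a$ is then weighted least squares with targets $(y-v)/(2a)$.
Theorem~\ref{thm:main} and Lemma~\ref{lem:response} give an oracle-efficient
form of \citet[Theorem 3.7]{okoroafor2026fast}.

\begin{corollary}[Second-order multicalibration from regression]
Suppose that $\cG$ satisfies (A1) with $D\ge\max\{1,\log(1/\delta)\}$ and has a
weighted least-squares oracle. With probability at least $1-\delta$, the output
of Algorithm~\ref{alg:solve} satisfies, for all $g\in\cG$,
\[
  \Bias_\cD(g)\le2\eta\Mass_\cD(g)+\frac1{4\eta N^2}
  +\frac{CL^3\Lambda^2}\eta\Big(\frac Dm\Big)^{1-1/L}.
\]
\end{corollary}

\paragraph{Conventions for the applications.}
From here on, $m\ge2$ and $1\le L\le\lceil\log m\rceil$. The dimension bound
$d$ satisfies $\max\{1,\log(1/\delta)\}\le d\le m$; for a smaller $\delta$,
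enlarge $d$. The notation $\tO$ hides constants and powers of $\log m$. A
\emph{depth-$L$ learner} makes $\tO(d)\,(2m/d)^{O(L)}$ oracle calls, runs in
time polynomial in this number, and meets its guarantee with probability at
least $1-\delta$. A constant $L=O(1/\gamma)$ gives the bounds in
Table~\ref{tab:results}. For $L=\lceil\log m\rceil$ we have $(m/d)^{1/L}\le e$,
so the factor $1-1/L$ can be dropped from every exponent.

\section{A Single Lipschitz Proper Loss}
\label{sec:single}

An \emph{ERM oracle for $(\ell,\cH)$} minimizes
$\sum_iq_i\,\ell(h(x_i),\tilde y_i)$ over $h\in\cH$, given weights $q_i\ge0$
and real labels $\tilde y_i\in[-1,2]$. For the squared loss this is ordinary
weighted least squares. We choose the drift of $\ell$ as the mass, so that the
oracle in (A2) becomes exactly this one.

\begin{theorem}[Single Lipschitz proper loss]
\label{thm:single}
Let $\ell$ be a $1$-Lipschitz proper loss, and let $\cH\subseteq[0,1]^\cX$ have
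pseudo-dimension at most $d$. Given an ERM oracle for $(\ell,\cH)$, a depth-$L$
learner achieves
\[
  \SwapAgn_\cD(\ell,\cH)=\tO\big((d/m)^{\frac23(1-\frac1L)}\big).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Let $N=\lceil(m/d)^{1/3}\rceil$ and $\eta=1/4$. The tests are the swap rules
$\phi:\Gamma_N\to\cH$. Let $h_\phi(x,v)$ be $\phi(v)(x)$ rounded down to a
multiple of $1/m$, and define
\[
  F_\phi=\frac{\Delta_\ell(v)-\Delta_\ell(h_\phi)}2,\qquad
  u_\phi=(y-v)F_\phi,\qquad
  s_\phi=B_\ell(v,h_\phi).
\]
Lemma~\ref{lem:proper}(i) and the Lipschitz condition give
$u_\phi^2\le F_\phi^2\le s_\phi\le1$. By Lemma~\ref{lem:response}, (A3) holds
with $\beta=1/N^2$.

The rounded values of one hypothesis on $2m$ points are determined by $2m^2$
threshold comparisons. By Sauer's lemma they take at most $(2m^2+1)^d$
patterns. So (A1) holds with $D=(N+1)d\log(2m^2+1)$, and
$D/m=\tO((d/m)^{2/3})$.

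For $a\in[1/4,1/2]$, the label $\tilde y=v+(y-v)/(2a)$ lies in $[-1,2]$. By
\eqref{eq:identity},
\[
  U_\phi^a=a\big[\ell(v,\tilde y)-\ell(h_\phi,\tilde y)\big].
\]
The objective in (A2) separates over $v$, so we make one ERM call for each of
the $N+1$ values. The function $\ell(\cdot,\tilde y)$ is $3$-Lipschitz, so
rounding changes $U_\phi^a$ by at most $3/(2m)$. Thus (A2) holds with
$\rho=3/m$.

At $a=1/2$ we have $\tilde y=y$. Hence
$\SwapAgn_\cD(\ell,\cH)\le2\sup_\phi P_pU_\phi^{1/2}+1/m$, and
Theorem~\ref{thm:main} gives the result.
\end{proof}

The case $K=2$ of Proposition~\ref{prop:lower} shows that the exponent $2/3$
cannot be improved.

\section{Swap Multicalibration and Families of Proper Losses}
\label{sec:families}

A \emph{classification oracle} for a class $\cA$ of subsets of $\cX$ maximizes
$\sum_iq_i\1_A(x_i)$ over $A\in\cA$, for real weights $q_i$. We identify a
$\{-1,1\}$-valued auditor with its positive set. Closing $\cA$ under
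complements raises its VC dimension by at most a constant factor and doubles
the number of oracle calls, so we do this without comment. For
$\cH\subseteq[0,1]^\cX$, the \emph{threshold class} consists of the sets
$\{h>t\}$ and $\{h\ge t\}$ with $h\in\cH$ and $t\in\R$. If $\cH$ is finite,
this class has at most $|\cH|(n+1)$ traces on $n$ points, so its VC dimension
is $O(\log(2|\cH|))$.

\subsection{The main theorems}

\begin{theorem}[Swap multicalibration]
\label{thm:smc}
Let $\cH\subseteq\{-1,1\}^\cX$ have VC dimension at most $d$, and let
$\cY=[0,1]$. Given a classification oracle for $\cH$, a depth-$L$ learner
achieves
\[
  \SMC_\cD(\cH)=\tO\big((d/m)^{\frac13(1-\frac1L)}\big).
\]
\end{theorem}

\begin{theorem}[Families of proper losses]
\label{thm:families}
Suppose that the threshold class of $\cH\subseteq[0,1]^\cX$ has VC dimension at
most $d$ and a classification oracle. For each of the following guarantees
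there is a depth-$L$ learner:
\begin{align*}
  \sup_{\ell\text{ proper, $1$-Lipschitz}}\SwapAgn_\cD(\ell,\cH)
  &=\tO\big((d/m)^{\frac23(1-\frac1L)}\big),\\
  \sup_{\ell\text{ proper, }|\ell|\le1}\SwapAgn_\cD(\ell,\cH)
  &=\tO\big((d/m)^{\frac12(1-\frac1L)}\big).
\end{align*}
\end{theorem}

Swap multicalibration needs $\Omega(d/\eps^3)$ samples in the worst case
\citep[Theorem 1.2(a)]{okoroafor2026erm}. A single bounded proper loss forces
error $\Omega(\sqrt{d/m})$ for the class $\{0,1\}^{[d]}$
\citep[Lemma 5.12]{okoroafor2026fast}. Together with
Proposition~\ref{prop:lower}, these results show that the exponents $1/3$,
$1/2$ and $2/3$ are optimal.

\subsection{Controlling normalized biases}

Both theorems follow from one estimate. For a predictor $p$, a value
$v\in\Gamma_N$ and a set $A$, define
\[
  \Bias_v(A)=\E[p(v\mid X)\1_A(X)(Y-v)],\qquad
  \Mass_v(A)=\E[p(v\mid X)\1_A(X)].
\]
Let $\chi_v=\sup_{A\in\cA}\Bias_v(A)^2/\Mass_v(A)$, with $0/0=0$. Note that
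$\sum_v\Mass_v(\cX)=1$.

\begin{proposition}[Normalized biases]
\label{prop:chi}
Let $\cA$ have VC dimension $O(d)$ and a classification oracle, and let
$N\le2m/d$. For each of the following guarantees there is a depth-$L$ learner
with values in $\Gamma_N$:
\[
  \text{(a)}\ \ \sum_v\chi_v=\tO\Big(\frac1{N^2}+\Big(\frac{Nd}m\Big)^{1-1/L}\Big),
  \qquad
  \text{(b)}\ \ \max_v\chi_v=\tO\Big(\frac1{N^2}+\Big(\frac dm\Big)^{1-1/L}\Big).
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:chi}]
Use the tests $g(x,v)=\alpha_v\1_{A_v}(x)$, where $A_v\in\cA$ and $\alpha_v$ is
either $0$ or $\pm2^{-i}$ with $0\le i\le\lceil\log_2m\rceil$. For (b), allow
at most one $\alpha_v$ to be nonzero. Put $u_g=(y-v)g$, $s_g=g^2$ and
$\eta=1/4$. Sauer's lemma gives (A1), with $D=O(Nd\log m)$ for (a) and
$D=O(d\log m)$ for (b). For fixed $v$ and $\alpha_v$, the objective in (A2) is
linear in $\1_{A_v}$. So $O(N\log m)$ classification calls implement (A2) with
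$\rho=0$. Lemma~\ref{lem:response} gives (A3). Theorem~\ref{thm:main} now
bounds
\[
  P_pU_g^{1/2}=\sum_v\Big[\alpha_v\Bias_v(A_v)-\frac{\alpha_v^2}2\Mass_v(A_v)\Big]
\]
by the stated rate, uniformly over the tests.

Fix $v$ and $A$, and let $r=\Bias_v(A)/\Mass_v(A)\in[-1,1]$. If $|r|\ge1/m$,
choose $\alpha_v$ with $\alpha_v/r\in(1/2,1]$. The bracket is then at least
$\frac38r^2\Mass_v(A)$. If $|r|<1/m$, choose $\alpha_v=0$. In both cases
\[
  \frac{\Bias_v(A)^2}{\Mass_v(A)}
  \le\frac83\Big[\alpha_v\Bias_v(A)-\frac{\alpha_v^2}2\Mass_v(A)\Big]
  +\frac{\Mass_v(\cX)}{m^2}.
\]
Take the supremum over $A$. Then sum over $v$ for (a), or maximize over $v$ for
(b).
\end{proof}

\subsection{Assembling the bounds}

\begin{proof}[Proof of Theorem~\ref{thm:smc}]
Each auditor has the form $h=\1_A-\1_{A^c}$, and
\[
  |\Bias_v(A)-\Bias_v(A^c)|
  \le\sqrt{\chi_v}\Big(\sqrt{\Mass_v(A)}+\sqrt{\Mass_v(A^c)}\Big)
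  \le\sqrt{2\chi_v\Mass_v(\cX)}.
\]
By Cauchy--Schwarz, $\SMC_\cD(\cH)\le\sqrt{2\sum_v\chi_v}$. Apply
Proposition~\ref{prop:chi}(a) with $N=\lceil(m/d)^{1/3}\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:families}]
Let $\cA$ be the threshold class together with its complements. Consider the
basis loss $\ell_{t,\sigma}(q,y)=(y-t)\Th_{t,\sigma}(q)$. For $v\in\Gamma_N$
and $h\in\cH$, the set $A=\{x:\Th_{t,\sigma}(h(x))\ne\Th_{t,\sigma}(v)\}$
belongs to $\cA$, and
\[
  \ell_{t,\sigma}(v,y)-\ell_{t,\sigma}(h(x),y)
  =2\big[\Th_{t,\sigma}(v)(y-v)-|v-t|\big]\1_A(x).
\]
For any $r>0$, the value $v$ therefore contributes at most
\[
  2\sqrt{\chi_v\Mass_v(A)}-2|v-t|\Mass_v(A)
  \le\frac{\chi_v}{2(|v-t|+r)}+2r\Mass_v(\cX)
\]
to \eqref{eq:swapagn}. Sum over $v$ and integrate using
Lemma~\ref{lem:proper}(ii). Every bounded proper loss then satisfies
\begin{equation}
  \SwapAgn_\cD(\ell,\cH)
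  \le\int\Big(2r+\sum_v\frac{\chi_v}{2(|v-t|+r)}\Big)\,d\pi_\ell(t,\sigma).
  \label{eq:integral}
\end{equation}

If $\ell$ is $1$-Lipschitz, the $t$-marginal has density at most $1$. With
$r=1/m$, the right side of \eqref{eq:integral} is at most
$2/m+\log(1+m)\sum_v\chi_v$. Apply Proposition~\ref{prop:chi}(a) with
$N=\lceil(m/d)^{1/3}\rceil$.

If $|\ell|\le1$, the measure has mass at most $2$. With $r=1/N$, we have
$\sum_v(|v-t|+r)^{-1}\le2N\sum_{i=1}^{N+1}1/i$. So the right side of
\eqref{eq:integral} is $O(1/N+N\log(2N)\max_v\chi_v)$. Apply
Proposition~\ref{prop:chi}(b) with $N=\lceil(m/d)^{(1-1/L)/2}\rceil$, which
gives $\max_v\chi_v=\tO(1/N^2)$.
\end{proof}

\section{Beyond Binary Outcomes}
\label{sec:multi}

Fix $K\ge2$. In this section all constants may depend on $K$. Labels are the
standard basis vectors $e_1,\ldots,e_K$, and hypotheses take values in the
probability simplex. The Brier loss is $\ell_{\mathrm B}(q,y)=\|q-y\|^2$.

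\begin{theorem}[Multiclass Brier loss]
\label{thm:multi}
Suppose that each coordinate of $\cH$ has pseudo-dimension at most $d$. Given a
weighted least-squares oracle for $\cH$ with targets in $\R^K$, a depth-$L$
learner achieves
\[
  \SwapAgn_\cD(\ell_{\mathrm B},\cH)=\tO\big((d/m)^{\frac2{K+1}(1-\frac1L)}\big).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Let $N=\lceil(m/d)^{1/(K+1)}\rceil$ and $\eta=1/4$. Let $\Gamma$ consist of the
points of the simplex whose coordinates are multiples of $1/N$, so that
$|\Gamma|\le(N+1)^{K-1}$. For a swap rule $\phi$, obtain $h_\phi(x,v)$ from
$\phi(v)(x)$ by rounding the first $K-1$ coordinates down to multiples of $1/m$
and adding the remainder to the last. Put
\[
  u_\phi=\tfrac12\langle y-v,h_\phi-v\rangle,\qquad
  s_\phi=\tfrac12\|h_\phi-v\|^2.
\]
The simplex has squared diameter $2$, so $u_\phi^2\le s_\phi\le1$. With
$\tilde y=v+(y-v)/(2a)$,
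\[
  U_\phi^a=\frac a2\big(\|v-\tilde y\|^2-\|h_\phi-\tilde y\|^2\big).
\]
As in the proof of Theorem~\ref{thm:single}, one least-squares call for each
$v$ gives (A2) with $\rho=O(1/m)$. Sauer's lemma gives (A1) with
$D=O(N^{K-1}d\log m)$.

For (A3), fix $x$ and $\nu$. If the label has mean $q$, choose $v\in\Gamma$
with $\|q-v\|^2\le K/N^2$. Completing the square shows that
$\E_yU_\nu^{1/4}(z,v)\le\|q-v\|^2/2$. By the minimax theorem, some distribution
on $\Gamma$ has expected payoff at most $\beta=K/(2N^2)$ for every label, and a
linear program finds it. Finally,
$\SwapAgn_\cD(\ell_{\mathrm B},\cH)\le4\sup_\phi P_pU_\phi^{1/2}+O(1/m)$, so
Theorem~\ref{thm:main} gives the result.
\end{proof}

The matching lower bound adapts the block constructions of
\citet{collina2026sample} and \citet{okoroafor2026erm}. For $K=2$, the Brier
loss is four times the $1$-Lipschitz proper loss $(q-y)^2/2$. So the bound also
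applies to Theorem~\ref{thm:single} and to the first part of
Theorem~\ref{thm:families}.

\begin{proposition}[Lower bound]
\label{prop:lower}
For all integers $1\le d\le m$, there is a class $\cH$ of size $2^d$ such that
every learner with $m$ samples has
\[
  \sup_\cD\E\,\SwapAgn_\cD(\ell_{\mathrm B},\cH)=\Omega\big((d/m)^{2/(K+1)}\big).
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $0<\alpha\le1/(4K)$. By a volume argument, the simplex contains
$J=\Omega(\alpha^{-(K-1)})$ points $q_1,\ldots,q_J$ that are pairwise at least
$8\alpha$ apart and have all coordinates at least $1/(2K)$. Let
$w=(e_1-e_2)/\sqrt2$, and let $X$ be uniform on $[J]\times[d]$. Draw a uniform
sign matrix $\sigma$. Given $X=(i,j)$, let the label have mean
$p^*(i,j)=q_i+\alpha\sigma_{ij}w$. The class consists of the hypotheses
$h_b(i,j)=q_i+\alpha b_jw$ for $b\in\{-1,1\}^d$.

For a prediction $v$, let $i(v)$ be the index of a nearest point $q_i$. Let
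$\phi(v)$ be the hypothesis given by row $i(v)$ of $\sigma$. This swap rule has
excess risk
\[
  \E\|v-p^*(X)\|^2-\E\|\phi(v)(X)-p^*(X)\|^2.
\]
At $X=(i,j)$, the second integrand vanishes if $i(v)=i$. Otherwise it is at
most $4\alpha^2$, while $\|v-q_i\|\ge4\alpha$ and hence
$\|v-p^*(X)\|\ge3\alpha$. It follows that
\[
  \SwapAgn_\cD(\ell_{\mathrm B},\cH)\ge\tfrac59\,\E\|v-p^*(X)\|^2.
\]

Guess $\sigma_{ij}$ by the sign of $\langle v-q_i,w\rangle$, where
$v\sim p(i,j)$. A wrong guess implies $\|v-p^*(i,j)\|\ge\alpha$. Flipping one
sign changes the law of the sample by a KL divergence of at most
$16K\alpha^2m/(Jd)$. This is at most $1/2$ when $\alpha$ is a small enough
constant multiple of $(d/m)^{1/(K+1)}$. By Pinsker's inequality, each guess is
then wrong with probability at least $1/4$. The expected swap-agnostic error is
therefore at least $5\alpha^2/36$.
\end{proof}

\section{Discussion and Open Problems}

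Our algorithms give polynomial time or polylogarithmic statistical overhead,
but not both at once. The running time is exponential in the depth because each
level discards its work after every call. Keeping that work would enlarge the
sets $\Pi_j$ and make them depend on $S_j$. Whether $\tO(d/\eps^3)$ samples and
polynomially many ERM calls suffice for swap multicalibration remains open. The
degree of our polynomial is also too large for practical use.

Two further restrictions deserve study. The oracle must return a test from the
class, because each level has to compete with the mixtures found by the level
before it. We do not know whether an improper or weak learner is enough. In
addition, the learner is deterministic but its output is a randomized
predictor. The rounding methods of \citet{noarov2026} and
\citet{okoroafor2026erm} may extend to this setting.

Theorem~\ref{thm:main} also helps to locate the known oracle barrier for
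ordinary multicalibration. There, enumeration needs only
$\tO(\eps^{-3}+d\eps^{-2})$ samples, while polynomially many classification
calls can require $\widetilde\Omega(d\eps^{-3})$ \citep{okoroafor2026erm}.
Apply our theorem to the tests $\sigma_vh(x)$ with signs $\sigma_v$, taking
$\eta\asymp1/N\asymp\eps$ and $D=O(N+d\log m)$. It gives
$\tO((\eps^{-3}+d\eps^{-2})\eps^{-\gamma})$ samples from an oracle that
optimizes over $h$ and the signs jointly. So that barrier lies in finding the
most violated test. For swap guarantees this search splits into one ERM problem
per prediction value, and the barrier does not arise.

\end{document}
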